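# Haplotype Assembly by Overfitting: Nuclear Norm Interpolation of Random Two-SNP Reads Attains the Information Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haplotype assembly can be posed as the completion of a rank-one matrix from two noisy entries per row. We ask what happens if no error is corrected: take a matrix of least nuclear norm that agrees with every read, and output the signs of its leading right singular vector. Suppose that each of $m\sim\kappa n\ln n$ reads covers a uniformly random pair of the $n$ sites, and that entries are flipped independently with a fixed probability $0<p<1/2$. We prove that this decoder recovers the haplotype exactly, with high probability, for every $\kappa$ above the information-theoretic limit. It does so although the completed matrix has unbounded rank, with a constant fraction of its nuclear norm outside the leading direction. The same holds for the nuclear norm plus $\ell_1$ program when its weight exceeds an explicit value. In contrast, whatever the weight, a solution whose row space is exactly the haplotype requires more reads by a constant factor.

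## I. Introduction

A diploid genome holds two copies of each chromosome, which differ at scattered sites called single nucleotide polymorphisms (SNPs). The sequence of variants along one copy is a haplotype. A paired-end read reports the variants at a few sites of one copy, possibly with errors, and does not say which copy it came from. Haplotype assembly is the reconstruction of the haplotype from many such reads.

Si, Vikalo and Vishwanath [1] model the reads as rows of a rank-one sign matrix, with two noisy entries seen in each row, and study recovery from $\Theta(n\ln n)$ reads. The optimal constant is now known. It is attained by semidefinite programming on the $n\times n$ matrix of parities [2], [4] and by spectral methods with local refinement [3].

The last remark of [1] considers a more direct decoder, which minimizes a nuclear norm plus an $\ell_1$ error term on the $m\times n$ read matrix itself. It suggests that a better dual certificate might show that $O(n\ln n)$ reads suffice for this program. General matrix completion theory does not apply, since its guarantees need at least logarithmically many entries per row, with errors [5], [6] or without them [7]. Work on sparser rows [8], [9] estimates the row space approximately, by completing a second-moment matrix instead. Nuclear norm decoding of reads has been tested experimentally [10], but we know of no exact recovery guarantee for it in the model of [1].

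In this paper we ask whether the program needs its error term at all. Without that term, the completed matrix must reproduce every sequencing error. For the model of [1], with a fixed error rate $0<p<1/2$, we prove two results.

1. The usual goal of a dual certificate, a solution whose row space is exactly the haplotype, is out of reach near the information limit for every weight on the error term. At $p=0.01$ it needs more than $3.32\,n\ln n$ reads, while the limit is about $0.69\,n\ln n$.
2. If the error term is removed, or its weight exceeds an explicit value, the signs of the leading singular vector are exactly right all the way down to the limit. No refinement step is used, and the version without the error term has no parameter.

Interpolating noise is known to be harmless for prediction in some regression problems [11]. Here it preserves even the sharp constant for exact recovery.

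Section II gives the model and the decoder. Section III proves the first result and Section IV the second. Section V concludes, and three auxiliary lemmas are proved in the appendices.

## II. Problem Formulation

The haplotype $\mathbf h\in\{\pm1\}^n$ and the memberships $\mathbf c\in\{\pm1\}^m$ are uniformly distributed row vectors, and $S=\mathbf c^T\mathbf h$. Independently for each row (read) $e$, a uniformly random pair of columns (sites) is observed. Each observed entry is flipped independently with a fixed probability $p\in(0,1/2)$. Let $\Omega$ be the set of observed positions and $r_{ev}$ the observed values. Recovery of $\mathbf h$ is always meant up to a global sign.

We let $n\to\infty$ with $m/(n\ln n)\to\kappa\in(0,\infty)$, and put

$$q=2p(1-p),\quad \pi_+=1-q,\quad \pi_-=q,\quad d=\frac{2m}{n},\quad \kappa^*=\frac{1}{2(\sqrt{\pi_+}-\sqrt{\pi_-})^2}.$$

Note that $\kappa^*>1/2$. "With high probability" (w.h.p.) means with probability tending to one. For a weight $\gamma\in(0,\infty]$, the program of [1] is

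$$\min_{X\in\mathbb R^{m\times n}}\ \|X\|_*+\gamma\sum_{(e,v)\in\Omega}|X_{ev}-r_{ev}|. \tag{1}$$

The value $\gamma=\infty$ means interpolation, that is, $X_{ev}=r_{ev}$ on $\Omega$. The decoder has three steps:

1. Compute any minimizer $\hat S$ of (1).
2. Compute a leading right singular vector $x$ of $\hat S$.
3. Output $\hat h_v=\operatorname{sign}(x_v)$.

The program commutes with sign changes of rows and columns. We may therefore assume that $\mathbf h$ is all ones and that each read shows the values $1$ and $\sigma_e$. The signs $\sigma_e$ are independent, and equal $\pm1$ with probability $\pi_\pm$. A read is *concordant* if $\sigma_e=1$ and *discordant* otherwise.

Let $d_v^\pm$ count the reads of each kind at site $v$, and let $d_v=d_v^++d_v^-$. The *partner* of a read at $v$ is its other site. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $J=\mathbf 1\mathbf 1^T$.

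## III. Recovery of the Exact Row Space

For $\alpha_+,\alpha_->0$ let $\Gamma(\alpha)=\sum_\pm\big(\alpha_\pm\ln(\alpha_\pm/\pi_\pm)-\alpha_\pm+\pi_\pm\big)$. Define $\kappa_1$ by

$$\frac1{2\kappa_1}=\inf\Big\{\Gamma(\alpha):\ \frac{\pi_+}{\alpha_+}+\frac{\alpha_-}{\pi_+}>2\Big\}. \tag{2}$$

**Theorem 1.** *If $\kappa<\kappa_1$, then w.h.p. there is no $\gamma\in(0,\infty]$ for which (1) has a minimizer with row space spanned by $\mathbf h$. Moreover,*

$$\kappa_1>\max\Big\{\kappa^*,\ \frac{1}{(1-q)(1-\ln 2)}\Big\}.$$

*Proof.* Suppose $z\mathbf 1^T\ne0$ is a minimizer. Discordant reads exist w.h.p., so $\gamma<\infty$. Optimality gives a matrix $Y$ supported on $\Omega$ with

$$\|Y\|\le1,\qquad Y\mathbf 1=\sqrt n\,z/|z|,\qquad Y^Tz/|z|=\mathbf 1/\sqrt n .$$

Its entries satisfy $|Y_{ev}|\le\gamma$, with $Y_{ev}=\gamma\operatorname{sign}(r_{ev}-z_e)$ whenever $r_{ev}\neq z_e$.

In a discordant row, $z_e>0$ would force one entry of $Y$ to be $-\gamma$. The row sum would then be nonpositive, a contradiction. The case $z_e<0$ is symmetric. Hence $z_e=0$, and both entries have modulus $\gamma$.

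In a concordant row, the row sum gives $z_e=\min\{1,2\gamma|z|/\sqrt n\}$. So $z/|z|$ equals $m_+^{-1/2}$ on all $m_+$ concordant rows. It follows that $2\gamma\ge\sqrt{n/m_+}$, and that the concordant entries in each column of $Y$ sum to $\sqrt{m_+/n}$. Every column has norm at most one, so

$$\frac{m_+}{n\,d_v^+}+\frac{n\,d_v^-}{4m_+}\le1\qquad\text{for all }v. \tag{3}$$

Choose $\alpha$ in the set in (2) with $2\kappa\Gamma(\alpha)<1$. By the multinomial formula, a given site has $d_v^\pm=\lfloor\alpha_\pm d\rfloor$ with probability $n^{-2\kappa\Gamma(\alpha)+o(1)}$. For two sites the joint probability is $1+o(1)$ times the product, since outcomes with $j\ge1$ shared reads have relative weight $(O(d/n))^j$. By Chebyshev's inequality such a site exists w.h.p. It violates (3), because $m_+/n\sim\pi_+d/2$.

The set in (2) is open, and contains $(\sqrt{\pi_+\pi_-},\sqrt{\pi_+\pi_-})$ and $(\pi_+/2,\pi_-)$. At these points $\Gamma$ equals $1/(2\kappa^*)$ and $\pi_+(1-\ln2)/2$, respectively. Neither is a local minimum of $\Gamma$, which gives the strict inequality. ∎

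## IV. Recovery by Overfitting

**Theorem 2.** *Let $\kappa>1/2$, and let the deterministic weights $\gamma=\gamma_n\in(0,\infty]$ satisfy*

$$\liminf_{n\to\infty}\ \gamma\sqrt{4qm/n}>1. \tag{4}$$

*For every $\epsilon>0$, w.h.p. the following hold for all minimizers $\hat S$ of (1).*

*(i) The singular values $\lambda_1\ge\lambda_2\ge\cdots$ of $\hat S/\sqrt{mn}$ satisfy*

$$\lambda_1=\sqrt{1-q}-\sqrt q+o(1),\qquad \lambda_2=o(1),\qquad \sum_{j\ge2}\lambda_j=2\sqrt q+o(1).$$

*In particular, the rank of $\hat S$ tends to infinity.*

*(ii) The decoder is correct at every site with $d_v^+-d_v^-\ge\epsilon d$.*

*(iii) The decoder makes at most $n^{1-\kappa/\kappa^*+\epsilon}$ errors. In particular, if $\kappa>\kappa^*$, it recovers $\mathbf h$ exactly w.h.p.*

Condition (4) covers interpolation and every constant weight. The exponent in (iii) is the one shown in [4] to be minimax for noisy parity observations.

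### A. Necessary Condition for Recovery

The converse is known. Consider a Poisson number, with mean $\kappa n\ln n$, of parities of uniformly random pairs, each flipped with probability $q$. If $\kappa<\kappa^*$, the error probability of every decoder tends to one [3, Theorem 1 and Remark 2].

A read is equivalent to such a parity together with an independent fair sign. The result passes to fixed $m$ by raising the Poisson mean slightly and discarding the surplus. So no decoder improves on the threshold in Theorem 2.

### B. Sufficient Condition for Recovery

We first attach a vector to each site and show that most of these vectors follow a planted model of full rank. The main step is to show that the partners of *every* site follow that model. The decision at each site then reduces to a problem in two real variables.

Put $g=\gamma\sqrt d$. It suffices to argue along subsequences, so assume that $g\to g_\infty\in(1/\sqrt{2q},\infty]$. Constants may depend on $p$, $\kappa$ and $g_\infty$. All $o(\cdot)$ bounds are deterministic, and uniform over the sites and configurations concerned.

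#### 1) Vector Formulation

A *configuration* is a family $w=(w_v)$ of vectors in an infinite-dimensional Hilbert space. We write $W$ for its Gram matrix and $\bar w$ for its mean. A vector is *fresh* if it is orthogonal to all other vectors in use.

The factorization formula for the nuclear norm [12] reads

$$2\sqrt d\,\|X\|_*=\min\Big\{d\sum_v|w_v|^2+\sum_e|z_e|^2:\ X_{ev}=\langle z_e,w_v\rangle\Big\}.$$

Multiply (1) by $2\sqrt d$, write $2g|a|=\sup_{|y|\le g}2ya$, and minimize over each $z_e$ by convex duality. The objective becomes

$$F(w)=d\sum_v|w_v|^2+\sum_{e}\Phi(P_e),$$

where, for a read $e$ covering $u$ and $v$,

$$P_e=\begin{pmatrix}W_{uu}&\sigma_eW_{uv}\\ \sigma_eW_{uv}&W_{vv}\end{pmatrix},\qquad \Phi(P)=\sup_{|y_1|,|y_2|\le g}\big\{2(y_1+y_2)-y^TPy\big\}.$$

The singular value decomposition attains the factorization formula. Hence every minimizer $\hat S$ of (1) gives a minimizer of $F$ with

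$$W=d^{-1/2}(\hat S^T\hat S)^{1/2}. \tag{5}$$

The function $\Phi$ is nonnegative, convex, lower semicontinuous, and nonincreasing in the semidefinite order. In particular $F$ is convex in $W$. For $P\succ0$ the maximizer $y$ is unique, $\nabla\Phi(P)=-yy^T$, and

$$\Phi(P)\le\mathbf 1^TP^{-1}\mathbf 1=\frac1{P_{22}}+\frac{(1-P_{12}/P_{22})^2}{P_{11}-P_{12}^2/P_{22}}. \tag{6}$$

Equality holds when $P^{-1}\mathbf 1\in[-g,g]^2$. Also, $\Phi(P)\le4g$ for all $P\succeq0$.

For a site $v$, write $F=F^v+L_v$, where

$$L_v(w)=d|w_v|^2+\sum_{e\ni v}\Phi(P_e).$$

Thus $F^v$ is the objective with $v$ and its reads deleted. Let $A^\pm_{uv}$ count the reads of each sign that cover the pair $\{u,v\}$, with $A^\pm_{vv}=0$.

**Lemma 3.** *There are constants $c_0,C_0>0$ such that the following event $\mathcal E$ holds w.h.p.: all degrees $d_v$ lie in $[2c_0d,C_0d]$, no pair is covered more than twice, and $\|A^\pm-\pi_\pm(d/n)J\|\le C_0\sqrt d$.*

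**Lemma 4.** *There is a constant $K\ge1$ such that, on $\mathcal E$ and for large $n$, every minimizer of $F$ or of any $F^v$ has $|w_u|^2\le K$ for all $u$. If $g_\infty=\infty$, it also has $|w_u|^2\ge1/K$ for all $u$.*

The proofs are in Appendices A and B. Call a configuration *admissible* if it obeys the bounds of Lemma 4. From (6) and $\Phi\le4g$ we get the following fact.

> **Bounded cost.** Suppose $w_v$ has bounded norm and a fresh component of length bounded away from zero. If the other vectors are admissible, each read at $v$ costs $O(1)$.

So, on $\mathcal E$, extending an admissible configuration by a fresh unit vector at $v$ gives $L_v\le C_1d$, for a constant $C_1$. The *marginal cost* $M_v=\min F-\min F^v$ is always nonnegative, and

$$M_v\le C_1d\quad\text{on }\mathcal E. \tag{7}$$

Let $\mathcal K_v(C)$ be the set of admissible configurations on $[n]\setminus\{v\}$ with $F^v\le\min F^v+Cd$. This set depends only on the reads that avoid $v$. On $\mathcal E$, by (7), deleting $v$ from a minimizer of $F$ gives a member of $\mathcal K_v(C_1)$.

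#### 2) Planted Model

Define $s>t>0$ and $y_\pm$ by

$$s\pm t=\sqrt{2\pi_\pm}=1/y_\pm .$$

Then $\pi_\pm y_\pm^2=1/2$ and $\pi_+y_++\pi_-y_-=s$. The planted Gram matrix is $W^*=(s-t)I+tJ$. Its blocks

$$P^*_\pm=\begin{pmatrix}s&\pm t\\ \pm t&s\end{pmatrix}$$

satisfy $(P_\pm^*)^{-1}\mathbf 1=y_\pm\mathbf 1$. By (4), these vectors lie inside $[-g,g]^2$ with a margin. Hence $\Phi(P)=\mathbf 1^TP^{-1}\mathbf 1$ near $P^*_\pm$, and $\Phi(P^*_\pm)=2y_\pm$.

**Lemma 5.** *On $\mathcal E$, every admissible $w$ with $F(w)\le\min F+n$ satisfies*

$$\frac1n\sum_u(W_{uu}-s)^2+\frac1{n^2}\sum_{u,v}(W_{uv}-t)^2=o(1), \tag{8}$$

$$\frac1m\sum_e\|P_e-P^*_{\sigma_e}\|^2=o(1), \tag{9}$$

$$|\bar w|^2=t+o(1),\qquad \sup_{|\xi|=1}\frac1n\sum_u\langle\xi,w_u-\bar w\rangle^2=o(1). \tag{10}$$

*For fixed $C$, the same holds for the members of $\mathcal K_v(C)$, with $v$ and its reads omitted.*

*Proof.* Let $f(u,v)$ be a fixed polynomial in $W_{uu},W_{vv},W_{uv}$. Using direct sums and tensor products, we can write $f(u,v)=\langle a_u,b_v\rangle$ with bounded vectors $a_u,b_v$. The matrix $(f(u,v))$ thus has nuclear norm $O(n)$, and on $\mathcal E$

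$$\sum_{u,v}A^\pm_{uv}f(u,v)=\frac{\pi_\pm d}{n}\sum_{u,v}f(u,v)+O(n\sqrt d). \tag{11}$$

For $y\in[-g,g]^2$ let $\Delta(P,y)=\Phi(P)-2(y_1+y_2)+y^TPy\ge0$. Suppose $P$ and $y$ are bounded and $y$ lies inside the box with a margin. Testing the supremum at $y+c(\mathbf 1-Py)$, for a small constant $c>0$, gives

$$\Delta(P,y)\ge c\,|\mathbf 1-Py|^2. \tag{12}$$

By (11) and $\pi_\pm y_\pm^2=1/2$,

$$\sum_e y_{\sigma_e}^2\mathbf 1^TP_e\mathbf 1=d\operatorname{tr}W+O(n\sqrt d),\qquad \sum_e4y_{\sigma_e}=2snd+O(n\sqrt d).$$

Therefore every configuration with bounded norms has

$$F(w)=2snd+\sum_e\Delta(P_e,y_{\sigma_e}\mathbf 1)+O(n\sqrt d).$$

The sum vanishes at $W^*$, so it is $O(n\sqrt d)$ at our $w$. By (12),

$$\sum_{u,v}A^\pm_{uv}\big(W_{uu}-s\pm(W_{uv}-t)\big)^2=O(n\sqrt d).$$

Apply (11), divide by $\pi_\pm dn$, and add the two estimates. The cross terms cancel, which gives (8). Another use of (11) gives (9).

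The first part of (10) follows from (8). With $\Pi=I-J/n$, the supremum in (10) equals $\|\Pi W\Pi\|/n\le\|W-tJ\|/n=o(1)$.

Finally, extend a member of $\mathcal K_v(C)$ by a fresh unit vector. The result has $F\le\min F+(C+C_1)d$, and the mean moves by $O(1/n)$. ∎

On $\mathcal E$ we also have $\sum_v(d_v^\pm-\pi_\pm d)^2=O(nd)$. So all but $o(n)$ sites have $d_v^\pm=(\pi_\pm+o(1))d$.

**Lemma 6.** *For every fixed $\epsilon>0$, $\Pr\{M_1<(3s-\epsilon)d\}\to0$.*

*Proof.* Let $w$ minimize $F$. Since $F^v(w)\ge\min F^v$ and $\Phi$ is convex,

$$M_v\ge L_v(w)\ge dW_{vv}+\sum_{e\ni v}\Big(2y_{\sigma_e}-O(\|P_e-P^*_{\sigma_e}\|)\Big).$$

On $\mathcal E$, the right side is $(3s+o(1))d$ for all but $o(n)$ sites, by (8), (9) and the degree estimate. The $M_v$ are identically distributed, and the claim follows. ∎

#### 3) The Partners of Every Site

Lemma 5 allows $o(n)$ exceptional sites, whereas a site has only $O(\ln n)$ partners. The vectors $w_u-\bar w$ typically have squared length $s-t>0$. If they lined up on the partners of some site, they could outweigh the signal there.

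We exclude this by contradiction. If such an alignment were affordable even with probability $e^{-Bd}$, a typical site could use a small part of it to beat the bound of Lemma 6. The passage from rare to typical tuples rests on the next lemma, proved in Appendix C.

**Lemma 7.** *Let $V$ be finite and let $T\subset V^k$ have density $\theta>0$. For each $x\in T$, let $\psi_x:V\to\mathbb R$ satisfy $\psi_x(x_i)\ge\rho>0$ for all $i$, and $|V|^{-1}\sum_u|\psi_x(u)|\le\eta$. Then there is a random pair $(X,U)$, with $X\in T$ and $U$ uniform on $V^k$, such that*

$$\mathbb E\sum_{i=1}^k\psi_X(U_i)\ge k\Big(\frac{\rho\,\theta^{1/k}}2-\eta\Big).$$

A *$\rho$-cap* of $w$ is a set $\{u:\langle\xi,w_u-\bar w\rangle\ge\rho\}$ with $|\xi|=1$. Fix $\delta\in(0,1/2)$ and put $k=\lceil\delta d\rceil$. Let $T_v(C,\rho)$ be the set of tuples in $([n]\setminus\{v\})^k$ that avoid site $1$ and lie in a single $\rho$-cap of some member of $\mathcal K_v(C)$. Let $\theta_v(C,\rho)$ be its density.

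**Lemma 8.** *For all fixed $C,\rho,B>0$, $\Pr\{\theta_1(C,\rho)>e^{-Bd}\}\to0$.*

*Proof.* Let $\mathcal F$ record all signs $\sigma_e$, the set of reads that cover site $1$, and the pairs covered by the other reads. It determines $\theta_1$. Given $\mathcal F$, the partners of site $1$ are independent and uniform on $V=\{2,\dots,n\}$.

Call a value of $\mathcal F$ *regular* if $|d_1^\pm-\pi_\pm d|\le d^{2/3}$ and some choice of these partners makes $\mathcal E$ hold. The value is regular w.h.p. For a regular value, the conclusions of Lemmas 4 and 5 about $F^1$ and $\mathcal K_1(C)$ hold, since they do not involve the partners. Fix a regular value with $\theta_1>e^{-Bd}$.

*Choosing the partners.* For each tuple in $T_1(C,\rho)$, choose a witness $w'\in\mathcal K_1(C)$ with its direction $\xi$, and set $\psi(u)=\langle\xi,w'_u-\bar w'\rangle$. By (10), Lemma 7 applies with $\eta=o(1)$. From now on, $w',\xi,\psi$ are those of the random tuple $X$.

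Use $U$ as the partners of the first $k\le d_1^+$ concordant reads at site $1$. Draw the remaining partners independently and uniformly. The resulting instance has the correct conditional law. Writing $u_e$ for the partner of read $e$, we have

$$\mathbb E\sum_{e\ni1}\sigma_ey_{\sigma_e}^2\psi(u_e)\ge(c_1-o(1))d,\qquad c_1=\tfrac12y_+^2\,\delta\rho\,e^{-B/\delta}. \tag{13}$$

*A competing configuration.* Let $w^0$ be a minimizer of $F^1$ determined by $\mathcal F$. Put $\beta=\sqrt{(s-t)/2}$. For a small constant $\tau>0$, define in an orthogonal direct sum

$$\tilde w_u=\big(\sqrt{1-\tau}\,w^0_u,\ \sqrt\tau\,w'_u,\ 0\big)\quad(u\ne1),\qquad \tilde w_1=\big(\bar w^0,\ \beta\xi,\ \beta\big).$$

Away from site $1$, the Gram matrix is $(1-\tau)W^0+\tau W'$. It is admissible, and convexity gives

$$F^1(\tilde w)\le\min F^1+\tau Cd. \tag{14}$$

By Lemma 5, $|\tilde w_1|^2=s+o(1)$. Outside a set of $o(n)$ sites determined by $w^0$, we also have

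$$|\tilde w_u|^2=s+O(\tau)+o(1),$$

$$\langle\tilde w_1,\tilde w_u\rangle=t+\beta\sqrt\tau\,(\zeta+\psi(u))+O(\tau)+o(1).$$

Here $\zeta=\langle\xi,\bar w'\rangle$, and both $\zeta$ and $\psi$ are bounded. For such a partner, Taylor expansion at $P^*_{\sigma_e}$ gives

$$\Phi(P_e)=2y_{\sigma_e}-2\beta\sqrt\tau\,\sigma_ey_{\sigma_e}^2\big(\zeta+\psi(u_e)\big)+O(\tau)+o(1).$$

The other reads at site $1$ number $o(d)$ in expectation, and each has bounded cost. The terms in $\zeta$ sum to $o(d)$, because $y_+^2d_1^+-y_-^2d_1^-=o(d)$. Together with (13) and (14), this gives

$$\mathbb E[M_1\mid\mathcal F]\le\big(3s-2\beta c_1\sqrt\tau+C\tau+O(\tau)+o(1)\big)d.$$

The gain has order $\sqrt\tau$ and the loss has order $\tau$. For small $\tau$ and large $n$, the bound is therefore at most $(3s-2\epsilon)d$, where $\epsilon>0$ does not depend on $n$ or on the value of $\mathcal F$.

Since $M_1\ge0$, Markov's inequality gives $\Pr\{M_1<(3s-\epsilon)d\mid\mathcal F\}\ge\epsilon/(3s)$. By Lemma 6, such values of $\mathcal F$ have total probability $o(1)$. ∎

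**Lemma 9.** *W.h.p., for every minimizer $w$ of $F$, every site $v$ and every unit vector $\xi$, all but $o(d)$ reads at $v$ have a partner $u$ with $\langle\xi,w_u-\bar w\rangle=o(1)$.*

*Proof.* Work on $\mathcal E$. Take a member of $\mathcal K_v(C_1)$, add a fresh unit vector at $v$, and delete site $1$. The result has

$$F^1\le\min F^v+2C_1d\le\min F+2C_1d\le\min F^1+3C_1d,$$

and its mean has moved by $O(1/n)$. So, for all $v$ simultaneously,

$$\theta_v(C_1,\delta/2)\le\theta_1(3C_1,\delta/4).$$

By Lemma 8, w.h.p. all these densities are at most $e^{-Bd}$, where we take $B=C_0+2$.

Now fix $v$ and, without conditioning on $\mathcal E$, reveal everything except its partners. This determines $T_v(C_1,\delta/2)$. If $d_v\le C_0d$ and $\theta_v\le e^{-Bd}$, the probability that some $k$ partners form a tuple in $T_v$ is at most $2^{C_0d}e^{-Bd}=o(1/n)$. By a union bound, w.h.p. this happens at no site.

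A $\delta$-cap of a minimizer, with $v$ removed, lies in a $(\delta/2)$-cap of a member of $\mathcal K_v(C_1)$. At most two reads at $v$ have partner $1$. Considering both $\xi$ and $-\xi$, we find that at most $2(k+1)$ reads at $v$ have $|\langle\xi,w_u-\bar w\rangle|\ge\delta$. This holds w.h.p. for each fixed $\delta$, and hence for some sequence $\delta_n\to0$. ∎

**Lemma 10.** *W.h.p., for every minimizer $w$ of $F$ and every site $v$, all but $o(d)$ reads at $v$ have a partner $u$ with $|w_u|^2=s+o(1)$.*

*Proof.* Fix $\delta>0$. For each $v$, choose a minimizer $w^0$ of $F^v$ using only the reads that avoid $v$. Call $u$ *sound* if at least $d/3$ concordant reads at $u$ avoid $v$ and satisfy $\|P_e(w^0)-P_+^*\|\le\eta_n$. By (9) and the degree estimate, we can choose $\eta_n\to0$ so that, on $\mathcal E$, at most $\eta_nn$ sites are unsound.

Soundness does not depend on the partners of $v$. The probability that $\mathcal E$ holds and at least $\delta d$ partners are unsound is thus at most $2^{C_0d}(2\eta_n)^{\delta d}=o(1/n)$. Also, by Lemma 9 in the direction of $\bar w$, all but $o(d)$ partners have $\langle w_u,\bar w\rangle=t+o(1)$.

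It remains to count the sound sites $u$ with $\langle w_u,\bar w\rangle=t+o(1)$ and $|W_{uu}-s|\ge\delta$. For a read avoiding $v$, write $P=P_e(w^0)$ and $Q=P_e(w)$, and let

$$G_e=\tfrac12\Phi(P)+\tfrac12\Phi(Q)-\Phi\big(\tfrac{P+Q}2\big)\ge0.$$

The average of the two Gram matrices has $F^v\ge\min F^v$. So (7) gives $\sum_eG_e\le C_1d/2$.

Apply Lemma 9 at $u$ in the direction of $w_u$. At least $d/4$ of the reads that make $u$ sound have $Q_{12}=t+o(1)$; this is immediate if $w_u=0$. Consider one of them, ordered so that $Q_{11}=W_{uu}$. If $y$ is the maximizer for $(P+Q)/2$, then

$$2G_e=\Delta(P,y)+\Delta(Q,y),\qquad \Delta(P,y)=(y-P^{-1}\mathbf 1)^TP(y-P^{-1}\mathbf 1).$$

Suppose $G_e\le\epsilon^2$ with $\epsilon$ small. Then $y=y_+\mathbf 1+O(\epsilon)+o(1)$, so (12) applies and gives $|\mathbf 1-Qy|=O(\epsilon)$. Hence $Q_{11}+Q_{12}=s+t+O(\epsilon)+o(1)$. This contradicts $|W_{uu}-s|\ge\delta$ when $\epsilon$ is a small multiple of $\delta$.

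Each such $u$ therefore has $d/4$ reads with $G_e>\epsilon^2$. A read is counted at most twice, so there are $O(\epsilon^{-2})$ such sites. Each is the partner of at most two reads at $v$. Letting $\delta\to0$ slowly completes the proof. ∎

#### 4) The Decision at One Site

**Lemma 11.** *For every $\epsilon>0$ there is $c>0$ such that, w.h.p., every minimizer $w$ of $F$ has $\langle w_v,\bar w\rangle\ge c$ at all sites with $d_v^+-d_v^-\ge\epsilon d$.*

*Proof.* Work on $\mathcal E$ and the events of Lemmas 9 and 10. If the claim fails, compactness gives a sequence of instances, minimizers and sites with $n\to\infty$ and

$$d_v^\pm/d\to\alpha_\pm,\qquad \alpha_+>\alpha_-\ge0,\qquad |w_v|^2\to a,\qquad \langle w_v,\bar w\rangle\to b\le0.$$

By (10), $(a,b)$ lies in $\mathcal D=\{(a,b):b^2\le ta\}$. With $g_\infty$ in place of $g$, define

$$f(a,b)=\Phi\begin{pmatrix}a&b\\ b&s\end{pmatrix},\qquad H(a,b)=a+\alpha_+f(a,b)+\alpha_-f(a,-b).$$

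If $g_\infty=\infty$, then $a\ge1/K$ and we remove the origin from $\mathcal D$. All these matrices are then positive definite, as $t<s$. In either case $\Phi$ is jointly continuous in $g$ and the matrix at the points concerned.

By Lemmas 9 and 10, all but $o(d)$ reads at $v$ cost $f(a,\sigma_eb)+o(1)$. The others have nonnegative cost. Hence $\liminf L_v(w)/d\ge H(a,b)$.

Given $(a',b')$ with $b'^2<ta'$, replace $w_v$ by $(b'/t)\bar w$ plus a fresh vector of squared length $a'-b'^2/t$. The same lemmas apply, and the exceptional reads now have bounded cost. So the new $L_v/d$ tends to $H(a',b')$. By optimality of $w$ and continuity, $(a,b)$ minimizes $H$ on $\mathcal D$. We show that this is impossible.

*The case $b<0$.* We claim that $f(a,|b|)<f(a,b)$. Take the maximizer $y$ for $(a,|b|)$, and use $(|y_1|,|y_2|)$ for $(a,b)$. The value increases strictly unless $y\ge0$ and $y_1y_2=0$. In that case it is unchanged, and raising a zero coordinate increases it. This proves the claim. Since $\alpha_+>\alpha_-$, we get $H(a,|b|)<H(a,b)$.

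*The case $b=0$.* The maximizer is unique and positive: $y_1=\min\{g_\infty,1/a\}$ and $y_2=\min\{g_\infty,1/s\}$. By the envelope theorem, as $b'\downarrow0$,

$$H(a+b'^2/t,\,b')=H(a,0)-2(\alpha_+-\alpha_-)y_1y_2\,b'+o(b').$$

These points lie in $\mathcal D$, so $(a,0)$ is not a minimizer. ∎

*Proof of Theorem 2.* Let $W$ be given by (5), with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. By (8), $\|W-tJ\|=o(n)$ and $\operatorname{tr}W=(s+o(1))n$. Hence $\mu_1=(t+o(1))n$ and $\mu_2=o(n)$. Since $\lambda_j=\sqrt2\,\mu_j/n$, part (i) follows.

The unit vector $x$ is the leading eigenvector of $W$. By the Davis–Kahan theorem, its sign can be chosen so that $|x-\mathbf 1/\sqrt n|=o(1)$. The entries of $W$ are bounded, so, uniformly in $v$,

$$\mu_1x_v=\sqrt n\,\langle w_v,\bar w\rangle+\sum_uW_{vu}\big(x_u-n^{-1/2}\big)=\sqrt n\,\big(\langle w_v,\bar w\rangle+o(1)\big).$$

Lemma 11 now gives (ii).

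Let $\nu=\frac12\ln(\pi_+/\pi_-)$. For $\epsilon'>0$, the Chernoff bound gives

$$\Pr\{d_v^+-d_v^-<\epsilon'd\}\le e^{\nu\epsilon'd}\Big(1-\frac2n\big(1-2\sqrt{\pi_+\pi_-}\big)\Big)^m\le n^{-\kappa/\kappa^*+2\kappa\nu\epsilon'+o(1)}.$$

Apply (ii) with a small $\epsilon'$, and Markov's inequality to the number of these sites. This gives the bound in (iii). If $\kappa>\kappa^*$ and $\epsilon$ is small, that bound is less than one. ∎

**Remark 12.** By (i), $2\|\hat S\|^2/(n^2\ln n)\to\kappa/\kappa^*$ in probability. For $\kappa>1/2$ and $\kappa\ne\kappa^*$, the interpolating matrix thus reveals on which side of the limit the data lie, without knowledge of $p$.

**Remark 13.** Several ingredients have precedents. Comparing a random convex program with its expectation, as in Lemma 5, is the approach of [13]. Deleting one site is standard in leave-one-out analysis [14], [15] and in the cavity method [16], [17]. Lemma 7 uses Marton's sequential coupling [18] with a bound of Bretagnolle–Huber type [19]. That a relaxation can imitate majority voting was shown in [4], and rounding a relaxation that is not tight is also studied in [20].

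In [4], [14] and [15], the estimate is close to the low-rank truth. Here the solution stays far from rank one and need not be unique. Lemma 8 replaces perturbation theory by controlling all near-minimizers at once.

## V. Conclusion

For uniformly placed two-SNP reads with a fixed error rate in $(0,1/2)$, the convex program of [1], followed by taking signs of the leading singular vector, attains the information limit for every weight satisfying (4). This includes the program that corrects no errors. No weight gives the exact row space near that limit, so no certificate of exactness could have proved the result.

We have not determined the threshold of the sign decoder for weights outside (4), or whether $\kappa_1$ is sharp. Reads covering more than two sites, and reads with bounded insert size, are also not treated.

## Appendix A: Proof of Lemma 3

Each $d_v$ is binomial with mean $d\sim2\kappa\ln n$, and $2\kappa>1$. The Chernoff and union bounds give the degree condition.

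The expected number of pairs covered three times is $O(m^3/n^4)=o(1)$. The expected number of sites in two repeated pairs is $O(m^4/n^5)=o(1)$. So, w.h.p., removing repetitions changes $A^\pm$ by a matrix of norm at most one.

Given its number $N$ of edges, each resulting simple graph is uniform, and w.h.p. $|N-\pi_\pm m|\le n$. It is therefore an Erdős–Rényi graph with edge probability $N/\binom n2$, conditioned on an event of probability at least $n^{-2}$.

We use [21, Theorem 5.2]. It states that a graph with independent edges, of probabilities at most $D/n$ with $D\ge c\ln n$, satisfies $\|A-\mathbb EA\|\le C(r,c)\sqrt D$ with probability at least $1-n^{-r}$. With $r=3$ this bound survives the conditioning. The mean matrix is within $O(1)$ of $\pi_\pm(d/n)J$ in norm, which completes the proof. ∎

## Appendix B: Proof of Lemma 4

Minimizers exist, because the objectives are lower semicontinuous and coercive in $W$. On $\mathcal E$, all degrees lie in $[c_0d,C_0d]$, even after one site is deleted. We write the argument for $F$; it is the same for $F^v$.

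Let $g_\infty=\infty$, and suppose a minimizer has $\ell_0=\min_uW_{uu}<\sqrt{c_0}/2$. Raise all diagonal entries equal to $\ell_0$ to a slightly larger value $\ell$. A read at a raised site then has a block

$$P=\begin{pmatrix}\ell&b\\ b&\ell'\end{pmatrix}\succ0,\qquad \ell'\ge\ell.$$

We claim that its maximizer satisfies $|y_1|\ge\min\{g,1/(2\ell)\}$.

Suppose $|y_1|<g$. Then $\ell y_1+by_2=1$. Since $y_2$ may be shrunk toward zero, also $y_2(1-by_1-\ell'y_2)\ge0$. Together these give

$$(\ell'-b)y_2^2\le(\ell-b)y_1y_2.$$

From $\ell'\ge\ell$ and $\ell+\ell'>2b$ we get $\ell'-b\ge|\ell-b|$ and $\ell'-b>0$. So $|y_2|\le|y_1|<g$, and $y=P^{-1}\mathbf 1$. Thus

$$y_1=\frac{\ell'-b}{\ell\ell'-b^2}\ge\frac1{2\ell},$$

because $2\ell(\ell'-b)-(\ell\ell'-b^2)\ge(\ell-b)^2$. This proves the claim.

Each raised site therefore contributes at most $d-c_0d\min\{g,1/(2\ell)\}^2<0$ to the derivative of $F$ in $\ell$, for large $n$. By monotonicity of $\Phi$, the limit of $F$ as $\ell\downarrow\ell_0$ is at most its original value. This contradicts minimality, so $W_{uu}\ge\sqrt{c_0}/2$ for all $u$.

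For the upper bound, replace $w_u$ by a fresh unit vector. Each read at $u$ then costs at most $4g$ if $g_\infty<\infty$, and at most $1+2/\sqrt{c_0}$ otherwise. Minimality gives $d|w_u|^2\le L_u(w)=O(d)$. ∎

## Appendix C: Proof of Lemma 7

Integrals and densities refer to the uniform probability measure on $V$. Let $X$ be uniform on $T$, and let $f_i$ be the conditional density of $X_i$ given $X_{<i}$. Then $\prod_if_i(X_i)=1/\theta$. Put $r_i=\int(1-f_i)_+=\int(f_i-1)_+$.

Given $X$, proceed independently for each $i$. With probability $\min\{1,1/f_i(X_i)\}$, keep $U_i=X_i$. Otherwise draw $U_i$ from the density $(1-f_i)_+/r_i$; this never occurs if $r_i=0$. Given $X_{<i}$ and $U_{<i}$, the density of $U_i$ is $\min\{f_i,1\}+(1-f_i)_+=1$. So $U$ is uniform on $V^k$.

Since $f\ln f\ge-1/e$, we have $\sum_i\mathbb E(\ln f_i(X_i))_+\le\ln(1/\theta)+k/e$. By Jensen's inequality, the expected number of kept coordinates is

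$$\sum_i\mathbb E\exp\big(-(\ln f_i(X_i))_+\big)\ge k\,e^{-1/e}\theta^{1/k}\ge\frac{k\,\theta^{1/k}}2.$$

Each kept coordinate contributes at least $\rho$.

Given $X$ and a redraw at $i$, the mean of $|\psi_X(U_i)|$ is at most $\eta/r_i$. Given $X_{<i}$, a redraw has probability $r_i$. So the redrawn coordinates contribute at least $-k\eta$ in expectation. ∎

## References

[1] H. Si, H. Vikalo, and S. Vishwanath, "Haplotype assembly: An information theoretic view," arXiv:1404.0097.

[2] B. Hajek, Y. Wu, and J. Xu, "Achieving exact cluster recovery threshold via semidefinite programming: Extensions," *IEEE Trans. Inf. Theory*, 2016.

[3] Y. Chen, G. Kamath, C. Suh, and D. Tse, "Community recovery in graphs with locality," arXiv:1602.03828.

[4] Y. Fei and Y. Chen, "Achieving the Bayes error rate in synchronization and block models by SDP, robustly," arXiv:1904.09635.

[5] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," arXiv:1104.0354.

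[6] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," arXiv:1104.1041.

[7] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[8] S. Cao, P. Liang, and G. Valiant, "One-sided matrix completion from two observations per row," arXiv:2306.04049.

[9] H. R. Zhang, Z. Zhang, H. L. Nguyen, and G. Lan, "One-sided matrix completion from ultra-sparse samples," arXiv:2601.12213.

[10] S. Majidian and M. H. Kahaei, "NGS based haplotype assembly using matrix completion," arXiv:1801.09864.

[11] P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, "Benign overfitting in linear regression," *Proc. Natl. Acad. Sci.*, 2020.

[12] N. Srebro, J. Rennie, and T. Jaakkola, "Maximum-margin matrix factorization," *NIPS*, 2004.

[13] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probab. Theory Related Fields*, 2016.

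[14] E. Abbe, J. Fan, K. Wang, and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," arXiv:1709.09565.

[15] Y. Chen, Y. Chi, J. Fan, C. Ma, and Y. Yan, "Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization," arXiv:1902.07698.

[16] M. Aizenman, R. Sims, and S. L. Starr, "Extended variational principle for the Sherrington–Kirkpatrick spin-glass model," *Phys. Rev. B*, 2003.

[17] A. Javanmard, A. Montanari, and F. Ricci-Tersenghi, "Phase transitions in semidefinite relaxations," *Proc. Natl. Acad. Sci.*, 2016.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[19] J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax," *Z. Wahrsch. Verw. Gebiete*, 1979.

[20] S. Guo, E. X. Fang, and J. Lu, "Tightness and error exponents of SDP with logarithmically many communities," arXiv:2610.09303.

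[21] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, 2015.
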